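# A Short, Corrected Convergence Proof for Model Parallel Proximal Stochastic Gradient in Partially Asynchronous Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

AsyB-ProxSGD minimizes a nonconvex composite objective by updating one block of parameters at a time from a delayed stochastic gradient. Zhu and Niu (2018) state that it converges at the rate $O(1/\sqrt K)$ with a constant minibatch size, where $K$ counts block updates. We show that their main theorem is false as stated, for two independent reasons, and we give a short proof of a corrected theorem. The correction evaluates the gradient mapping at $\eta_k+1/L$ instead of the step size $\eta_k$, and it tightens the delay condition for large steps. Counterexamples show that neither change can be omitted. The proof couples the iterates to a companion sequence that filters out the gradient noise, and it uses no Moreau envelope. The resulting bound has larger numerical constants than the claimed one, but no delay term. It gives the rate $O(1/\sqrt K)$ for delays up to $O(\sqrt K)$, compared with the claimed $O(K^{1/4})$.

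## 1 Introduction

Regularized and constrained learning tasks commonly take the form

$$\min_{x\in\mathbb R^d}\ \Psi(x):=f(x)+h(x),\tag{1}$$

where $f$ is a smooth, possibly nonconvex average of sample losses and $h$ is convex but possibly nonsmooth. When the data set and the model are both large, it is natural to sample the gradient, split $x$ into $M$ blocks, and let workers update the blocks without waiting for one another. Zhu and Niu (2018) combine these ideas in the algorithm AsyB-ProxSGD. Their Theorem 1 bounds its gradient mapping under a constant minibatch size and delays of at most $T$.

That theorem cannot be proved as stated. It fails on a one-dimensional lasso problem without delay, and it also fails on a noiseless problem with delay two. Section 5 gives both examples.

In this paper, we prove a corrected theorem for the same algorithm and the same class of problems. Writing $L$ for the Lipschitz constant of $\nabla f$, it differs from the original in three ways.

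1. The parameter of the gradient mapping is $\eta_k+1/L$ instead of $\eta_k$. A parameter of order at least $1/L$ is necessary (Proposition 1).
2. One factor $T$ in the step size condition becomes $\max\{T,M\}$. This changes nothing if $T=0$, if $T\ge M$, or if all $\eta_k\le 1/(3L)$. Some change of this kind is necessary (Proposition 2).
3. The numerical constants are larger, while the delay term disappears from the bound.

The proof rests on one idea. Instead of following $\Psi$ along the noisy iterates, we follow it along a companion sequence that uses the mean gradient and is pulled toward the iterates. The gradients cancel when the two updates are compared, so the distance between the sequences obeys a scalar recursion that involves neither $f$ nor the delays. The ordinary descent inequality then applies to the companion. The whole argument consists of four short lemmas.

## 2 Preliminaries

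This section fixes the problem, the stationarity measure and the basic assumptions. The norm $\|\cdot\|$ is Euclidean, $y_j$ is block $j$ of a vector $y$, and $\nabla_j$ is the gradient with respect to that block.

### 2.1 Stochastic Optimization Problems

We take $f(x)=\mathbb E_\xi F(x;\xi)$ and $h(x)=\sum_{j=1}^M h_j(x_j)$ in (1), with each $h_j$ proper, closed and convex. The initial point $x^1$ is deterministic, and

$$\Delta:=\Psi(x^1)-\inf\Psi<\infty .$$

A point $x$ is *critical* if $0\in\nabla f(x)+\partial h(x)$.

### 2.2 Proximal Gradient Descent

**Definition 1 (Proximal operator and gradient mapping).** For $\eta>0$, let

$$\operatorname{prox}_{\eta h}(x):=\arg\min_y\Big\{h(y)+\frac{\|y-x\|^2}{2\eta}\Big\},\qquad P(x,v,\eta):=\frac{x-\operatorname{prox}_{\eta h}(x-\eta v)}{\eta}.$$

For any $\eta>0$, a point $x$ is critical exactly when $P(x,\nabla f(x),\eta)=0$. We use three textbook facts (see Beck, 2017): the proximal operator is nonexpansive, $\partial h$ is monotone, and

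$$p=P(x,v,\eta)\quad\Longrightarrow\quad p-v\in\partial h(x-\eta p).\tag{2}$$

Since $h$ is separable, all three also hold block by block.

**Assumption 1 (Lipschitz gradient).** The gradient $\nabla f$ is $L$-Lipschitz. Each $\nabla_jf$ is $L_{\max}$-Lipschitz in $x_j$ when the other blocks are fixed, where $0<L_{\max}\le L$.

**Assumption 2 (Unbiased gradient).** For every $x$, $\mathbb E_\xi\nabla F(x;\xi)=\nabla f(x)$.

**Assumption 3 (Bounded variance).** For every $x$, $\mathbb E_\xi\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

## 3 AsyB-ProxSGD: Asynchronous Block Proximal Stochastic Gradient

We use the global description in Algorithm 2 of Zhu and Niu (2018), in which one iteration is one block update. The blocks read by a worker may have different ages $d_{k,j}$, so the vector it reads need not equal any past iterate.

**Algorithm 1 (AsyB-ProxSGD).** Given deterministic step sizes $\eta_k>0$, repeat for $k=1,\dots,K$:

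1. Read $\hat x^k:=(x_1^{k-d_{k,1}},\dots,x_M^{k-d_{k,M}})$.
2. Draw samples $\xi_{k,1},\dots,\xi_{k,N}$ and a uniform index $j_k\in\{1,\dots,M\}$. Let $\hat G^k:=\frac1N\sum_{i=1}^N\nabla F(\hat x^k;\xi_{k,i})$.
3. For $j=j_k$, set $x_j^{k+1}=\operatorname{prox}_{\eta_kh_j}(x_j^k-\eta_k\hat G_j^k)$. Keep the other blocks.

Only block $j_k$ of $\hat G^k$ has to be computed. We write $g^k:=\nabla f(x^k)$ and $\hat g^k:=\nabla f(\hat x^k)$. By convention, $x^k=x^1$ for $k<1$, and $\eta_k=0$ for $k\notin\{1,\dots,K\}$.

## 4 Convergence Analysis

### 4.1 Assumptions and Metrics

**Assumption 4 (Bounded delay).** For all $k$ and $j$, $0\le d_{k,j}\le T$.

**Assumption 5 (Independence).** The indices $j_k$ and samples $\xi_{k,i}$ are mutually independent. The delays are deterministic or independent of all indices and samples.

Zhu and Niu likewise require all random variables of the algorithm to be independent. If the delays are random, we condition on them throughout.

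Under these assumptions, their Theorem 1 asserts that the conditions

$$\eta_k\le\frac1{16L_{\max}},\qquad 6L^2T\,\eta_k\sum_{l=1}^T\eta_{k+l}\le M^2\qquad(1\le k\le K)\tag{3}$$

imply, after clearing the common denominator,

$$\sum_{k=1}^K(\eta_k-8L_{\max}\eta_k^2)\,\mathbb E\|P(x^k,g^k,\eta_k)\|^2\le 8M\Delta+\frac{\sigma^2}N\sum_{k=1}^K\Big(8L\eta_k^2+\frac{12L^2T}{M^2}\eta_k\sum_{l=1}^T\eta_{k-l}^2\Big).\tag{4}$$

The weights on the left lie in $[\eta_k/2,\eta_k]$. We use the larger weights $\eta_k$, and we measure stationarity by $P(x^k,g^k,\lambda_k)$ with

$$\lambda_k:=\eta_k+1/L .$$

### 4.2 Theoretical Results

The corrected theorem is as follows. It is proved in Appendix B.

**Theorem 1.** *Let Assumptions 1–5 hold, and suppose that*

$$\eta_k\le\frac1{16L_{\max}},\qquad 6L^2\max\{T,M\}\,\eta_k\sum_{l=1}^T\eta_{k+l}\le M^2\qquad(1\le k\le K).\tag{5}$$

*Then Algorithm 1 satisfies*

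$$\sum_{k=1}^K\eta_k\,\mathbb E\|P(x^k,g^k,\lambda_k)\|^2\le 70\,M\Delta+2600\,\frac{L\sigma^2}N\sum_{k=1}^K\eta_k^2.\tag{6}$$

Conditions (3) and (5) coincide when $T=0$ or $T\ge M$. They are also equivalent when all $\eta_k\le1/(3L)$, because for $T<M$ the second expression in (5) is then at most $6MT/9\le M^2$. The step sizes need not be monotone.

A constant step size gives the ergodic rate.

**Corollary 1.** *Let Assumptions 1–5 hold with $\Delta,\sigma>0$, and set*

$$\eta_k=\eta:=\sqrt{\frac{\Delta MN}{LK\sigma^2}},\qquad K_0:=\frac{\Delta LN}{\sigma^2}.$$

*If $K\ge K_0\max\{256M,\ 6T^2/M\}$, then*

$$\frac1K\sum_{k=1}^K\mathbb E\|P(x^k,g^k,\eta+1/L)\|^2\le C\sqrt{\frac{\Delta LM\sigma^2}{KN}}\tag{7}$$

*with $C=2670$. If also $K\ge128K_0(T+1)^4/M^3$, then (7) holds with $C=32\sqrt2$.*

The step size, the last delay condition and the constant $32\sqrt2$ are those of Corollary 1 of Zhu and Niu. Our additional requirement $K\ge256MK_0$ says that $\eta\le1/(16L)$.

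**Remark 1.** (Linear speedup) The bound (7) does not depend on $T$ as long as $T=O(\sqrt K)$. In the usual model where $T$ is proportional to the number of workers, this permits linear speedup with $O(\sqrt K)$ workers.

**Remark 2.** (The original metric) If $h=0$, then $P(x^k,g^k,\lambda)=g^k$ for every $\lambda$, so (6) already bounds the original metric. For general $h$, we show in Appendix B.2 that (5) implies

$$\sum_{k=1}^K\eta_k\,\mathbb E\|P(x^k,g^k,\eta_k)\|^2\le70\,M\Delta+230\,\frac{\sigma^2}N\sum_{k=1}^K\eta_k.\tag{8}$$

The noise term here does not vanish after division by $\sum_k\eta_k$. Proposition 1 shows that this is unavoidable.

## 5 Counterexamples

Both examples satisfy Assumptions 1–5. The first concerns the metric.

**Proposition 1.** *For every integer $m\ge1$, there is an instance with $M=N=L=L_{\max}=1$, $T=0$, $\Delta=3/2$ and $\sigma^2=9m$ such that, for every constant step size $\eta\le1/(3m)$,*

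$$\mathbb E|P(x^k,g^k,\lambda)|^2\ge\tfrac14\qquad\text{for all }k>m\text{ and }0<\lambda\le m\eta .$$

*Proof.* On $\mathbb R$, take $h(x)=|x|$, $F(x;\xi)=x^2/2-\xi x$ and $x^1=1$. Let $\xi=\pm3m$ with probability $1/(2m)$ each, and $\xi=0$ otherwise. Then $f(x)=x^2/2$, and soft thresholding gives

$$|x^{k+1}|=\max\{|(1-\eta)x^k+\eta\xi_k|-\eta,\ 0\},\qquad |P(x,x,\lambda)|=\min\{|x|/\lambda,\ |x|+1\}.$$

For $1\le i\le m$, let $E_i$ be the event that $\xi_{k-i}=3m\operatorname{sign}(x^{k-i})$ and $\xi_{k-i+1}=\dots=\xi_{k-1}=0$, where $\operatorname{sign}(0)=1$. These events are disjoint, and their total probability is $\frac12(1-(1-1/m)^m)\ge\frac14$.

On $E_i$ we have $|x^{k-i+1}|\ge3m\eta-\eta$. A step with a zero sample turns a lower bound $y\le1$ on $|x|$ into the lower bound $(1-\eta)y-\eta\ge y-2\eta$. Hence $|x^k|\ge m\eta\ge\lambda$, and so $|P(x^k,g^k,\lambda)|\ge1$. ∎

Take $m=1$, $\eta=10^{-3}$ and $K=10^6$. Then (3) holds, the left side of (4) exceeds $247$, and the right side equals $84$. Taking $m=1$ and $\eta=(6K)^{-1/2}$ refutes the rate in Corollary 1 of Zhu and Niu as well.

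More generally, suppose that a bound of the form (6), with noise constant $C$, holds at the parameter $\lambda=m\eta\le1/3$. Letting $K\to\infty$ gives $\frac14\le C\eta\sigma^2=9C\lambda$. Thus $\lambda\ge1/(36C)$ when $L=1$, however small $\eta$ is.

The corresponding error is in the proof of their Descent Lemma. It discards, in expectation, the inner product of the gradient noise with the difference between the noisy and noiseless proximal steps. That difference depends on the same noise.

The second example shows that changing the metric is not enough under (3).

**Proposition 2.** *There is an absolute constant $c_0>0$ with the following property. For every integer $R\ge2$, there is an instance with $\sigma=0$, $T=2$, $M=25R^2$, $K=2M$ and $\Delta\le4$, and there are step sizes satisfying (3), such that*

$$\sum_{k=1}^K\eta_k\,\mathbb E\|P(x^k,g^k,\mu_k)\|^2\ge c_0RM\qquad\text{whenever }0<\mu_k\le\eta_k+1/L .$$

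*Proof.* Let $n=R^2$. All blocks are scalar, each $h_j$ is the indicator of $[0,1]$, and $x^1=0$. Name $2n+1$ of the coordinates $a,b_1,\dots,b_n,c_1,\dots,c_n$. With $B=\sum_ib_i$ and $C=\sum_ic_i$, define

$$f=-a-aB-BC+RaC+\sum_{i\ne j}(b_ib_j+c_ic_j),$$

where the sum is over ordered pairs.

The five terms have Hessian norms $0$, $\sqrt n$, $n$, $n$ and $2(n-1)$, so we may take $L=5n$. Since $f$ is affine in each coordinate, we may take $L_{\max}=1/16$. On the cube,

$$f\ge-1-B-BC+(B^2-B)+(C^2-C)\ge-1-2B-C+\tfrac12(B^2+C^2)\ge-4,$$

so $\Delta\le4$. Let $\eta_k=1$ for $k\le M$ and $\eta_k=1/R$ afterwards. Then (3) holds because $24L^2\le M^2$. Read $a$ with delay two at odd iterations, and set all other delays to zero.

The partial derivatives are

$$\partial_af=-1-B+RC,\qquad\partial_{b_i}f=-a-C+2(B-b_i),\qquad\partial_{c_i}f=Ra-B+2(C-c_i).$$

For odd $t\le M-2$, let $E_t$ be the event that iterations $t,t+1,t+2$ select $a$, some $b_i$ and some $c_l$, in this order, and that no other iteration selects $a$ or this $c_l$. These events are disjoint, and each has probability $(625M)^{-1}(1-2/M)^{2M-3}$. There are at least $(M-2)/2$ of them, so their union has probability at least a positive absolute constant.

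On $E_t$, nothing moves before iteration $t$. Iteration $t$ sets $a=1$, and iteration $t+1$ sets $b_i=1$. Iteration $t+2$ reads $B=1$ with the old value $a=0$, so it sets $c_l=1$. All later reads see $a=B=C=1$. At this point $\partial_{b_i}f=-2$, the other $b$-derivatives vanish, and all $c$-derivatives are positive. Hence no further coordinate moves on $E_t$.

For $k>M$ we have $\mu_k\le2/R$, so the $c_l$-coordinate of $P(x^k,g^k,\mu_k)$ equals $\min\{1/\mu_k,R-1\}\ge R/2$. On $E_t$, the last $M$ iterations therefore contribute at least $MR/4$ to the sum. ∎

For large $R$, this contradicts (4). It also contradicts (6) under (3), whatever absolute constants are used. The corresponding error is in the proof of their Theorem 1, which applies a bound on a single block of $g^k-\hat g^k$ to the whole vector and so omits a factor $M$.

## 6 Related Work

Ghadimi et al. (2016) analyze nonconvex proximal stochastic gradient with the gradient mapping taken at the step size. Their bound has a noise floor of order $\sigma^2/N$, which (8) extends to delayed block updates. Gao et al. (2024) prove a noise-floor lower bound for the gradient norm, using a quadratic regularizer tuned to the step size. Proposition 1 exhibits the same phenomenon for the metric in (4).

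Davis and Drusvyatskiy (2018) obtain the rate $O(1/\sqrt K)$ with constant minibatches, for one block and no delay, through the Moreau envelope. The idea of measuring stationarity at a parameter of order $1/L$ to avoid large minibatches is theirs. Their Lemma 2.3 writes the Moreau proximal point as the fixed point of a proximal step pulled toward the iterate, which they then compare with the algorithm by nonexpansiveness. Our companion sequence adapts this comparison. It takes a single pulled step instead of solving for a fixed point, and it uses the algorithm's own mean gradient.

The closest delayed results also use the Moreau envelope, and they update all coordinates at once. For smooth $f$ and convex $h$, Xu et al. (2021) obtain $O(1/\sqrt K+T^2/K)$, which allows $T=O(K^{1/4})$. Gao and Deng (2023) replace $T^2$ by the second moment of the delay under additional Lipschitz assumptions.

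For $h=0$, delays of order $\sqrt K$ were already known to be tolerable (Lian et al., 2015; Stich and Karimireddy, 2020). Auxiliary sequences are a standard tool in that setting (Mania et al., 2017; Stich and Karimireddy, 2020). Our recursion (13) has the familiar form of the variance recursion for momentum, as in Gao et al. (2024), although here the averaging occurs only in the proof.

## 7 Concluding Remarks

The main theorem of Zhu and Niu is false as stated. Its intended conclusions, an $O(1/\sqrt K)$ rate with constant minibatches and linear speedup, hold once stationarity is measured at the scale $1/L$. They follow from a short coupling argument that also allows longer delays. We have not optimized the constants in (6), and we do not claim that $\max\{T,M\}$ gives the weakest valid repair of (3).

## References

A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

D. Davis and D. Drusvyatskiy. Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988, 2018.

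W. Gao and Q. Deng. Delayed stochastic algorithms for distributed weakly convex optimization. arXiv:2301.12713, 2023.

Y. Gao, A. Rodomanov, and S. U. Stich. Non-convex stochastic composite optimization with Polyak momentum. arXiv:2403.02967, 2024.

S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 155:267–305, 2016.

X. Lian, Y. Huang, Y. Li, and J. Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. In *Advances in Neural Information Processing Systems*, 2015.

H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4), 2017.

S. U. Stich and S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. *Journal of Machine Learning Research*, 21, 2020.

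Y. Xu, Y. Xu, Y. Yan, and J. Chen. Distributed stochastic inertial-accelerated methods with delayed derivatives for nonconvex problems. arXiv:2107.11513, 2021.

R. Zhu and D. Niu. A model parallel proximal stochastic gradient algorithm for partially asynchronous systems. arXiv:1810.09270, 2018.

## Appendix A. Auxiliary Lemmas

One deterministic inequality compares gradient mappings with different arguments.

**Lemma 1.** *If $Q=P(x,g,\lambda)$ and $p=P(z,v,\eta)$, then*

$$\|Q\|^2\le\|p+g-v\|^2+\|(x-z+\eta p)/\lambda\|^2 .$$

*Proof.* Put $y=p+g-v$ and $y'=(x-z+\eta p)/\lambda$. By (2), $Q-g\in\partial h(x-\lambda Q)$ and $p-v\in\partial h(z-\eta p)$. Monotonicity of $\partial h$ gives

$$0\ge2\langle Q-y,Q-y'\rangle=\|Q\|^2+\|Q-y-y'\|^2-\|y\|^2-\|y'\|^2.\qquad∎$$

We now fix notation for the analysis. Let $\mathcal F_k$ be generated by the samples and indices before iteration $k$. Let $\mathcal G_k$ also include the samples of iteration $k$, so that $j_k$ is uniform given $\mathcal G_k$. With $s:=\sigma^2/N$, the noise $\delta^k:=\hat G^k-\hat g^k$ satisfies

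$$\mathbb E[\delta^k\mid\mathcal F_k]=0,\qquad\mathbb E\|\delta^k\|^2\le s .$$

For a random sequence $y=(y^k)$, extended by $y^k=y^1$ for $k<1$, define

$$\hat y^k:=(y_j^{k-d_{k,j}})_{j=1}^M,\qquad\|y\|_\eta:=\Big(\sum_{k=1}^K\eta_k\,\mathbb E\|y^k\|^2\Big)^{1/2}.$$

This is an $L^2$ norm, so the triangle and Cauchy–Schwarz inequalities apply. All sequences below are square integrable, by induction on $k$ and Lipschitz continuity.

## Appendix B. Convergence Analysis for AsyB-ProxSGD

Define the *companion sequence* by $z^1=x^1$ and

$$z_j^{k+1}=\begin{cases}\operatorname{prox}_{\eta_kh_j}(z_j^k-\eta_kv_j^k),&j=j_k,\\ z_j^k,&j\ne j_k,\end{cases}\tag{9}$$

where

$$v^k:=\hat g^k-r^k,\qquad r^k:=\frac{u^k-\eta_k\delta^k}{\lambda_k},\qquad u^k:=x^k-z^k.\tag{10}$$

Its gradient mapping and gradient error are

$$p^k:=P(z^k,v^k,\eta_k),\qquad e^k:=v^k-\nabla f(z^k).$$

Let $\theta_k:=\eta_k/\lambda_k\le\min\{1,L\eta_k\}$ and $\theta:=\max_k\theta_k$. The step sizes also enter through

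$$Y^2:=Ls\sum_k\eta_k^2,\qquad\omega:=\frac1M\max_{k\in\mathbb Z}\sum_{l=1}^T\theta_{k+l},\qquad\gamma^2:=\frac{L^2(\sqrt T+\sqrt M)^2}{M^2}\max_k\ \eta_k\sum_{l=1}^T\eta_{k+l}.$$

### B.1 Milestone Lemmas

The first two lemmas hold for (9) with any square-integrable, $\mathcal G_k$-measurable directions $v^k$. Only the third uses the choice (10).

**Lemma 2 (Descent).** *If all $\eta_k\le1/(16L_{\max})$, then $\frac{31}{32}\|p\|_\eta^2\le M\Delta+\|e\|_\eta\|p\|_\eta$.*

**Lemma 3 (Delay).** *We have $L\|z-\hat z\|_\eta\le\gamma\|p\|_\eta$.*

**Lemma 4 (Tracking).** *With $\beta^2:=(1+\theta)(1+\omega)$, we have*

$$\|r\|_\eta\le Y,\qquad L\|u\|_\eta\le\beta Y,\qquad L\|\hat u\|_\eta\le\beta Y .$$

### B.2 Proof of Theorem 1

Let $X=\|p\|_\eta$. Since $e^k=\nabla f(\hat x^k)-\nabla f(z^k)-r^k$ and $\hat x-z=\hat u+(\hat z-z)$, Lemmas 3 and 4 give $\|e\|_\eta\le\gamma X+(1+\beta)Y$. Lemma 2 then yields

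$$\big(\tfrac{31}{32}-\gamma\big)X^2\le M\Delta+(1+\beta)XY.\tag{11}$$

Next apply Lemma 1 to $Q^k:=P(x^k,g^k,\lambda_k)$ and $p^k$. Since $\|g^k-v^k\|\le L\|u^k\|+\|e^k\|$ and $1/\lambda_k\le L$, we obtain

$$\|Q\|_\eta^2\le\big((1+\gamma)X+(1+2\beta)Y\big)^2+(\theta X+\beta Y)^2.\tag{12}$$

It remains to insert numbers. Condition (5) gives $\gamma^2\le2/3$, so $\gamma\le0.82$ and $\frac{31}{32}-\gamma\ge0.15$. If $W$ is the sum of $\theta_m$ over a window of $T$ consecutive indices, then (5) also gives

$$W^2\le\sum_m\theta_m^2+2\sum_mL^2\eta_m\sum_{l=1}^T\eta_{m+l}\le W+\frac{M^2}3,$$

where $m$ runs over the window. Hence $\omega^2\le\omega+\frac13$, so $\omega\le\frac43$ and $\beta\le2.2$.

Young's inequality turns (11) into

$$X^2\le\frac{2M\Delta}{0.15}+\Big(\frac{3.2}{0.15}\Big)^2Y^2\le14M\Delta+456Y^2 .$$

By (12),

$$\|Q\|_\eta^2\le(1.82X+5.4Y)^2+(X+2.2Y)^2\le5X^2+250Y^2\le70M\Delta+2600Y^2,$$

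which is (6). ∎

*Proof of (8).* Use $v^k=\hat G^k$ in (9), so that $z=x$, and put $Z^2=s\sum_k\eta_k$. Lemma 3 gives $\|e\|_\eta\le\gamma X+Z$. As above, Lemma 2 gives $X^2\le14M\Delta+45Z^2$. By nonexpansiveness, $\|P(x^k,g^k,\eta_k)\|\le\|p^k\|+\|e^k\|$. The left side of (8) is therefore at most $(1.82X+Z)^2\le5(X^2+Z^2)\le70M\Delta+230Z^2$. ∎

### B.3 Proof of Corollary 1

We have $(L\eta)^2=MK_0/K$. The hypothesis on $K$ thus gives $L\eta\le1/16$ and $6(L\eta T)^2\le M^2$, which imply (5). Moreover,

$$Y^2=M\Delta,\qquad\frac{Y^2}{K\eta}=\sqrt{\frac{\Delta LM\sigma^2}{KN}}.$$

Dividing (6) by $K\eta$ proves (7) with $C=2670$.

For the second assertion, the geometric mean of $K\ge256MK_0$ and $K\ge128K_0T^4/M^3$ gives $K\ge181K_0T^2/M$. Hence $L\eta T/M\le0.075$, and

$$\theta\le\tfrac1{16},\qquad\omega\le0.075,\qquad\beta\le1.07,\qquad\gamma\le0.075+\sqrt{0.075/16}\le0.15 .$$

Now (11) gives $0.81X^2\le Y^2+2.07XY$, so $X\le3Y$. Finally, (12) gives $\|Q\|_\eta^2\le(6.59^2+1.26^2)Y^2\le32\sqrt2\,Y^2$. ∎

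### B.4 Proof of Milestone Lemmas

*Proof of Lemma 2.* Let $j=j_k$, so that $z_j^{k+1}=z_j^k-\eta_kp_j^k$. Block smoothness and (2) give, respectively,

$$f(z^{k+1})-f(z^k)\le-\eta_k\langle\nabla_jf(z^k),p_j^k\rangle+\tfrac12L_{\max}\eta_k^2\|p_j^k\|^2,$$

$$h(z^{k+1})-h(z^k)\le-\eta_k\langle p_j^k-v_j^k,p_j^k\rangle .$$

Add these inequalities and average over $j_k$ given $\mathcal G_k$. Taking expectations,

$$M\,\mathbb E[\Psi(z^{k+1})-\Psi(z^k)]\le-\tfrac{31}{32}\eta_k\mathbb E\|p^k\|^2+\eta_k\mathbb E\langle e^k,p^k\rangle .$$

Sum over $k$ and apply Cauchy–Schwarz. ∎

*Proof of Lemma 3.* Fix $k$, and let $m$ range over $\max\{1,k-T\}\le m<k$. Let $\Pi_m$ be the deterministic projection onto the blocks $j$ with $k-d_{k,j}\le m$. Then $z^k-\hat z^k=\sum_mD_m$, where $D_m:=\Pi_m(z^{m+1}-z^m)$. Averaging over $j_m$ gives

$$\bar D_m:=\mathbb E[D_m\mid\mathcal G_m]=-\frac{\eta_m}M\Pi_mp^m,\qquad\mathbb E\|D_m\|^2\le\frac{\eta_m^2}M\mathbb E\|p^m\|^2 .$$

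Put $S_k=\sum_m\eta_m^2\mathbb E\|p^m\|^2$. Cauchy–Schwarz gives $\mathbb E\|\sum_m\bar D_m\|^2\le TS_k/M^2$. Orthogonality of martingale differences gives $\mathbb E\|\sum_m(D_m-\bar D_m)\|^2\le S_k/M$. By the triangle inequality in $L^2$,

$$\mathbb E\|z^k-\hat z^k\|^2\le\frac{(\sqrt T+\sqrt M)^2}{M^2}S_k .$$

Multiply by $L^2\eta_k$ and sum over $k$. The resulting coefficient of $\eta_m\mathbb E\|p^m\|^2$ is at most $\gamma^2$. ∎

*Proof of Lemma 4.* The arguments of the two proximal steps differ by

$$(x^k-\eta_k\hat G^k)-(z^k-\eta_kv^k)=u^k-\eta_k\delta^k-\eta_kr^k=r^k/L .$$

Nonexpansiveness therefore gives $L\|u_j^{k+1}\|\le\|r_j^k\|$ for $j=j_k$. The other blocks of $u$ do not change. Since $r^k=(1-\theta_k)Lu^k-\theta_k\delta^k$ and $u^k$ is $\mathcal F_k$-measurable,

$$\mathbb E\|r_j^k\|^2\le(1-\theta_k)L^2\mathbb E\|u_j^k\|^2+\theta_k^2\mathbb E\|\delta_j^k\|^2 .$$

Averaging over $j_k$ shows by induction that $L^2\mathbb E\|u_j^k\|^2\le q_{k,j}$, where $q_{k,j}=0$ for $k\le1$ and

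$$q_{k+1,j}=\Big(1-\frac{\theta_k}M\Big)q_{k,j}+\frac{\theta_k^2}M\mathbb E\|\delta_j^k\|^2.\tag{13}$$

Let $q_k=\sum_jq_{k,j}$. After summing (13) over $j$, induction and telescoping give, respectively,

$$q_k\le\theta s,\qquad\sum_k\theta_kq_k\le s\sum_k\theta_k^2.\tag{14}$$

Since $\eta_k(1-\theta_k)=\theta_k/L$, the first claim follows:

$$\|r\|_\eta^2\le\sum_k\Big(\frac{\theta_kq_k}L+s\eta_k\theta_k^2\Big)\le s\sum_k\theta_k^2\lambda_k=s\sum_k\theta_k\eta_k\le Y^2 .$$

For the other two claims, note from (13) that $q_{m,j}$ decreases by at most $\theta_mq_{m,j}/M$ in one step. Thus $L^2\mathbb E\|u^k\|^2$ and $L^2\mathbb E\|\hat u^k\|^2$ are both at most

$$\tilde q_k:=q_k+\frac1M\sum_{m=k-T}^{k-1}\theta_mq_m .$$

By (14) and the definition of $\omega$, we have $\tilde q_k\le(1+\omega)\theta s$ and $\sum_k\theta_k\tilde q_k\le(1+\omega)s\sum_k\theta_k^2$. Finally, $\eta_k=\theta_k/L+\theta_k\eta_k$ and $\theta_k\le L\eta_k$, so

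$$\sum_k\eta_k\tilde q_k\le(1+\omega)s\sum_k\Big(\frac{\theta_k^2}L+\theta\,\theta_k\eta_k\Big)\le(1+\omega)(1+\theta)Y^2.\qquad∎$$
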